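# Parameter spaces for simultaneous perturbed minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the metrizable parameter spaces over which every continuous family of minimization problems can be made well-posed by a single perturbation. Generic perturbations always work exactly when the space is countable, and a dense set of perturbations always works exactly when it is Rothberger. For Lipschitz and for smooth perturbations we obtain a different characterization, which admits uncountable parameter spaces in ZFC.

## 1. Introduction

A variational principle turns a minimization problem into a well-posed one by a small perturbation. When the problem depends on a parameter, one would like to do this for all values of the parameter at once, so that the solution varies continuously. Under convexity assumptions, and with a perturbation depending on the parameter, this was done by Georgiev [8]; see also [4, 19].

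Topalova and Zlateva [16] showed that for a convergent sequence of functions no convexity is needed, and that one generic perturbation serves the whole sequence. In [17] they passed to complete separable parameter spaces. There the perturbed problem is well-posed on a dense $G_\delta$ set of parameters containing a prescribed countable set, and an example over $[0,1]$ shows that exceptional parameters are in general unavoidable.

We ask for which parameter spaces there need be no exceptions. In particular, is countability necessary, or is it only a feature of the Baire category proof?

Let $(X,d)$ be a complete metric space and $T$ a non-empty metrizable space. A *family* $(f_t)_{t\in T}$ always consists of proper, lower semicontinuous and bounded below functions $X\to\mathbb R\cup\{+\infty\}$. Write $(f)_\varepsilon(x)=\inf\{f(y):d(y,x)\le\varepsilon\}$. We call the family *continuous* if $t_k\to t$ implies the convergence used in [16]:

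$$f_{t_k}(x)\to f_t(x)\quad\text{for all }x\in X,\tag{1.1}$$

$$\text{for each }\varepsilon>0,\quad f_{t_k}\ge (f_t)_\varepsilon-\varepsilon\quad\text{for all large }k.\tag{1.2}$$

It is *norm continuous* if $t_k\to t$ implies $f_{t_k}\to f_t$ uniformly. A function attains a *strong minimum* at $x$ if all its minimizing sequences converge to $x$. Given a perturbation space $\mathcal P$ on $X$ (Definition 3.1), put

$$W=\{g\in\mathcal P:\ f_t+g\text{ attains a strong minimum for every }t\in T\}.$$

For a continuous family and $g\in W$, the minimizer $x_t$ and the value $f_t(x_t)$ are continuous in $t$ (Lemma 3.3). The theorem of [16] thus says that for $T=\mathbb N\cup\{\infty\}$ the set $W$ is *residual*, that is, contains a dense $G_\delta$ set.

The answer involves three classical covering properties. Each requires a selection from every sequence $(\mathcal U_n)$ of open covers of $T$.

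- $T$ is *Rothberger* if one can select $U_n\in\mathcal U_n$ with $T=\bigcup_nU_n$.
- $T$ is *Menger* if one can select finite $\mathcal F_n\subset\mathcal U_n$ such that $\bigcup_n\mathcal F_n$ covers $T$.
- $T$ is *Hurewicz* if one can select finite $\mathcal F_n\subset\mathcal U_n$ such that each point is covered by $\mathcal F_n$ for all large $n$.

**Theorem 1.1.** *Fix a metrizable space $T$, and consider all complete metric spaces $X$, all perturbation spaces $\mathcal P$ on $X$ and all continuous families $(f_t)_{t\in T}$.*

*(a) $W$ is always residual if and only if $T$ is countable.*

*(b) $W$ is always dense if and only if $T$ is Rothberger.*

*(c) For separable $T$ the following are equivalent: $W$ is residual whenever $\mathcal P$ is separable; $W$ is residual whenever the family is norm continuous; $T$ is Rothberger and Hurewicz.*

Under the Continuum Hypothesis there are uncountable Rothberger sets of reals, for example Luzin sets (see [18]). In Laver's model [10] all metrizable Rothberger spaces are countable. So the existence of an uncountable $T$ as in (b) is independent of ZFC, the usual axioms of set theory.

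The perturbation spaces behind the Ekeland principle and the smooth principle of [3] have an additional property, which we call *having plateaus* (Definition 3.2). For them the answer changes.

**Theorem 1.2.** *Let $X$ be a non-compact complete metric space, $\mathcal P$ a perturbation space on $X$ with plateaus, and $T$ a separable metrizable space. Then $W$ is dense for every continuous family $(f_t)_{t\in T}$ if and only if*

$$T\text{ is Menger and cannot be mapped continuously onto }[0,1].\tag{1.3}$$

*Condition (1.3) is also sufficient when $X$ is compact.*

Recall that $\mathfrak d$ is the least cardinality of a subset of $\mathbb N^{\mathbb N}$ which is cofinal for eventual domination. It satisfies $\aleph_1\le\mathfrak d\le 2^{\aleph_0}$.

**Corollary 1.3.** *Let $\mathcal P$ be a perturbation space with plateaus on a complete metric space $X$.*

*(a) There is a set $T\subset\mathbb R$ of cardinality $\mathfrak d$, independent of $X$ and $\mathcal P$, such that $W$ is dense for every continuous family over $T$.*

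*(b) If $X$ is separable, then $W$ is dense for every family of fewer than $\mathfrak d$ functions, with no continuity assumption. If $X$ is not compact, $W$ is not dense for some family of $\mathfrak d$ functions.*

For example, let $E$ be a Banach space with a Fréchet smooth norm, and take a continuous family on $E$ over the uncountable set in (a). Then one Fréchet differentiable $g$, with $\|g\|_\infty$ and $\|g'\|_\infty$ as small as we wish, gives every $f_t+g$ a strong minimum, and the minimizer is continuous in $t$.

Part (b) goes beyond what intersecting residual sets can give. It is consistent that fewer than $\mathfrak d$ residual subsets of $\mathbb R$ have empty intersection [2]. Note also that the uncountable sets of reals in these results cannot be Borel, since an uncountable Borel set contains a Cantor set and so maps onto $[0,1]$.

Our positive results use the game theorems of Hurewicz and Pawlikowski. The sufficiency in Theorem 1.1(b), (c) follows the pattern of known results on unions of small sections of planar sets [13, 14]. The main work lies in the converses, where the exceptional sets have to come from minimization problems, and in Theorem 1.2.

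Section 2 contains two topological lemmas, and Section 3 develops the perturbation method. The theorems are proved in Sections 4 and 5.

## 2. Lemmata

We use the following standard facts. The Menger and Rothberger properties pass to closed subsets, continuous images and countable unions. The product of a Menger space and a compact space is Menger. A separable metrizable space of cardinality less than $\mathfrak d$ is Menger, while a cofinal subset of $\mathbb N^{\mathbb N}$ is not (see [18, Lemma 1.4] and its proof).

In the *Menger game*, at each round $n\in\mathbb N$ Alice plays an open cover and Bob selects finitely many of its members. In the *Rothberger game* he selects one member. Bob wins if the selected sets cover the space. Hurewicz proved that Alice has no winning strategy in the Menger game on a Menger space. Pawlikowski [12] proved the same for the Rothberger game on a Rothberger space. See [15, Theorems 1 and 7] for both results. The passage to $T\times\mathbb N$ below is a device of Scheepers; see [15].

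**Lemma 2.1.** *Let $Y$ be a complete metric space and let $H_1\supset H_2\supset\cdots$ be subsets of $T\times Y$. For a non-empty open $B\subset Y$, call $V\subset T$ $(n,B)$-admissible if $V\times B'\subset H_n$ for some non-empty open $B'\subset B$. Assume one of the following.*

*(R) $T$ is Rothberger and, for all $n$ and $B$, has an open cover by $(n,B)$-admissible sets.*

*(M) $T$ is Menger and, for all $n$ and $B$, has an open cover whose finite unions are all $(n,B)$-admissible.*

*Then the set of $y\in Y$ with $T\times\{y\}\subset\bigcap_nH_n$ is dense.*

*Proof.* Fix a non-empty open $B_0\subset Y$. We define a strategy for Alice in the corresponding game on $T\times\mathbb N$. At round $n$ she takes the cover $\mathcal U$ provided for $(n,B_{n-1})$ and plays $\{V\times\{j\}:V\in\mathcal U,\ j\in\mathbb N\}$. Let $V_n$ be the union of the sets $V$ occurring in Bob's reply. She then chooses a non-empty open $B_n$ with

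$$\overline{B_n}\subset B_{n-1},\qquad \operatorname{diam}B_n<1/n,\qquad V_n\times B_n\subset H_n.$$

Bob wins some play against this strategy. Each round involves only finitely many $j$, so in that play every $t\in T$ lies in infinitely many $V_n$. The point $y\in\bigcap_nB_n$ therefore satisfies $(t,y)\in H_n$ for infinitely many $n$, and hence for all $n$. ∎

The next lemma will be used to break ties between minimizers. It is related to the result of [9] that fewer than $\mathfrak d$ graphs of continuous functions and their inverses cannot cover the square of the Cantor set. Write $I=[0,1]$.

**Lemma 2.2.** *Let $T$ be a metrizable space satisfying (1.3). Let $E_i\subset T\times I^{\mathbb N}$, $i\in\mathbb N$, be closed sets such that no two distinct points $(t,\lambda)$ of $E_i$ differ only in the coordinate $\lambda_i$. Then there is $\lambda\in I^{\mathbb N}$ such that $T\times\{\lambda\}$ misses every $E_i$.*

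*Proof.* The projection $A_i$ of $E_i$ to $I^{\mathbb N}$ is Menger. We first show that $A_1\cup\dots\cup A_k$ has empty interior for every $k$.

Identify $I^k$ with the sequences vanishing after the $k$-th place. Increasing $k$, we may assume that a given non-empty open set contains $J_1\times\dots\times J_k$, where the $J_j$ are non-degenerate closed intervals with rational endpoints. We choose $\lambda_j\in J_j$ successively so that

$$(\lambda_1,\dots,\lambda_j,q)\notin A_1\cup\dots\cup A_j\quad\text{for all }q\in\mathbb Q^{k-j}.\tag{2.1}$$

This is vacuous for $j=0$. Suppose it holds for $j-1$. Let $M$ be the set of $s\in J_j$ such that $(\lambda_1,\dots,\lambda_{j-1},s,q)\in A_1\cup\dots\cup A_{j-1}$ for some $q\in\mathbb Q^{k-j}$. Define $M'$ in the same way with $A_j$ in place of this union. We need $\lambda_j\notin M\cup M'$.

The set $M$ is Menger, and by the induction hypothesis it contains no rational number. The irrationals of $J_j$ are homeomorphic to $\mathbb N^{\mathbb N}\times\{0,1\}^{\mathbb N}$. The projection of $M$ to the first factor is Menger, so it omits a point. The fibre over that point is a Cantor set $C\subset J_j\setminus M$.

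For fixed $q$, the set of $(t,s)\in T\times J_j$ with $(t,\lambda_1,\dots,\lambda_{j-1},s,q)\in E_j$ is closed and is the graph of a partial function on $T$. Since $J_j$ is compact, this function is continuous and has closed domain. By Tietze's theorem, $M'\subset\bigcup_{l\in\mathbb N}\psi_l(T)$ for some continuous $\psi_l:T\to I$.

Take a continuous $\pi=(\pi_l):I\to I^{\mathbb N}$ with $\pi(C)=I^{\mathbb N}$. By (1.3), each $\pi_l\circ\psi_l$ omits some value $y_l\in I$. A point $\lambda_j\in C$ with $\pi(\lambda_j)=(y_l)_l$ lies in no $\psi_l(T)$. This proves (2.1), and the case $j=k$ gives the claim.

Now apply Lemma 2.1(M) with $Y=I^{\mathbb N}$ and $H_n$ the complement of $E_1\cup\dots\cup E_n$. Given $n$ and $B$, choose $\lambda\in B\setminus(A_1\cup\dots\cup A_n)$. The required cover consists of all open $V\subset T$ such that $V\times B'\subset H_n$ for some open neighbourhood $B'\subset B$ of $\lambda$. ∎

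## 3. Abstract perturbation method

Put $\Omega_f(\delta)=\{x:f(x)\le\inf f+\delta\}$. Clearly,

$$\sup|u|\le\eta\quad\Longrightarrow\quad\Omega_{f+u}(\delta)\subset\Omega_f(\delta+2\eta).\tag{3.1}$$

A proper, lower semicontinuous and bounded below $f$ on a complete metric space attains a strong minimum if and only if $\operatorname{diam}\Omega_f(\delta)\to0$ as $\delta\downarrow0$.

**Definition 3.1** ([16]). A *perturbation space* on $X$ is a Banach space $(\mathcal P,\|\cdot\|)$ of bounded uniformly continuous functions on $X$ such that:

(i) $\sup|g|\le c\|g\|$ for some constant $c>0$ and all $g\in\mathcal P$;

(ii) for each $\varepsilon>0$ there is $\delta=\delta(\varepsilon)>0$ such that every $x\in X$ admits $u\in\mathcal P$ with $\|u\|\le\varepsilon$, $x\in\Omega_u(\delta)$ and $\operatorname{diam}\Omega_u(3\delta)\le\varepsilon$.

After rescaling the norm we assume $c=1$. Open balls in $\mathcal P$ are denoted by $B(g,r)$. For $F\subset X$ let $F^r=\{x:d(x,F)\le r\}$.

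**Definition 3.2.** A perturbation space *has plateaus* if for each $\varepsilon>0$ there are a rational $r(\varepsilon)>0$ and a constant $C(\varepsilon)$ such that every finite $F\subset X$ admits $h_{F,\varepsilon}\in\mathcal P$ with

$$\|h_{F,\varepsilon}\|\le C(\varepsilon),\quad 0\le h_{F,\varepsilon}\le1,\quad h_{F,\varepsilon}=1\text{ on }F^{r(\varepsilon)},\quad h_{F,\varepsilon}=0\text{ off }F^\varepsilon.$$

The essential point is that $C(\varepsilon)$ does not depend on $F$. The bounded Lipschitz functions and the bounded uniformly continuous functions, with their usual norms, have plateaus: take $\min\{1,(2-2d(\cdot,F)/\varepsilon)^+\}$.

So do the bounded Lipschitz Fréchet (respectively, Gâteaux) differentiable functions on a Banach space that has a bump function of this kind. To see this we use a smooth substitute for the maximum, as in [6]. Take a differentiable $L$-Lipschitz $b$ with values in $[0,1]$, equal to $1$ near the origin and to $0$ outside the $\varepsilon$-ball. Choose an even $p$ with $|F|^{1/p}\le2$. The function

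$$x\mapsto\Big(\sum_{y\in F}b(x-y)^p\Big)^{1/p}$$

is $2L$-Lipschitz and is differentiable where it is positive. Compose it with a fixed smooth function $\mathbb R\to[0,1]$ which vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$.

For a family $(f_t)$ define

$$v(t,g)=\inf(f_t+g),\qquad V(x,g,\delta)=\{t\in T:f_t(x)+g(x)<v(t,g)+\delta\},$$

$$G_n=\{(t,g)\in T\times\mathcal P:\ \operatorname{diam}\Omega_{f_t+g}(\delta)<1/n\text{ for some }\delta>0\}.$$

The function $v$ is $1$-Lipschitz in $g$. The sets $G_n$ decrease, and $g\in W$ if and only if $T\times\{g\}\subset\bigcap_nG_n$.

**Lemma 3.3.** *For a continuous family, $v$ is continuous and the sets $V(x,g,\delta)$ and $G_n$ are open. If $g\in W$, then the minimizer $x_t$ of $f_t+g$ and the value $f_t(x_t)$ are continuous in $t$.*

*Proof.* Let $t_k\to t$ and $g\in\mathcal P$. By [16, Lemmas 2.2, 2.3 and 2.5], we have $v(t_k,g)\to v(t,g)$ and, for each $\delta>0$,

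$$\Omega_{f_{t_k}+g}(\delta/4)\subset\big(\Omega_{f_t+g}(\delta)\big)^{\delta/2}\quad\text{for all large }k.\tag{3.2}$$

Together with (1.1), these facts give everything except the openness of $G_n$. Let $(t_k,g_k)\to(t,g)\in G_n$, and choose $\delta$ with $\operatorname{diam}\Omega_{f_t+g}(\delta)+\delta<1/n$. By (3.1) and (3.2), $\operatorname{diam}\Omega_{f_{t_k}+g_k}(\delta/8)<1/n$ for large $k$. ∎

The next lemma is the basic step of the perturbation method as used in [16].

**Lemma 3.4.** *Let $0<\varepsilon<1/n$, $\delta=\delta(\varepsilon)$ and $x\in X$, and let $u$ be given by Definition 3.1(ii). Then for every $g\in\mathcal P$,*

$$V(x,g,\delta)\times B(g+u,\delta/4)\subset G_n.$$

*Proof.* Let $(t,g')$ belong to the left side and let $y\in\Omega_{f_t+g'}(\delta/2)$. By (3.1), $y\in\Omega_{f_t+g+u}(\delta)$. Hence

$$u(y)\le u(x)+(f_t+g)(x)-(f_t+g)(y)+\delta\le\inf u+3\delta.$$

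Thus $\Omega_{f_t+g'}(\delta/2)\subset\Omega_u(3\delta)$, and the latter set has diameter at most $\varepsilon$. ∎

The following theorem is the core of Theorem 1.2. We first fix a compact cube of small perturbations. We then confine the approximate minimizers near finite sets, for all parameters and all members of the cube at once. Only afterwards do we choose the member of the cube that breaks all ties.

**Theorem 3.5.** *Let $\mathcal P$ have plateaus, let the metrizable space $T$ satisfy (1.3), and let $(f_t)_{t\in T}$ be a family. Suppose that a countable set $X_0\subset X$ and a closed subspace $\mathcal P_0\subset\mathcal P$ satisfy:*

*(A) $h_{F,\varepsilon}\in\mathcal P_0$ for all finite $F\subset X_0$ and all rational $\varepsilon>0$;*

*(B) $v$ is continuous on $T\times\mathcal P_0$;*

*(C) $v(t,g)=\inf_{\overline{X_0}}(f_t+g)$ for all $t\in T$ and $g\in\mathcal P_0$.*

*Then $W\cap\mathcal P_0$ is dense in $\mathcal P_0$.*

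*Proof.* Enumerate the pairs in $X_0\times\mathbb Q_{>0}$ as $(x_i,\varepsilon_i)$ and put $b_i=h_{\{x_i\},\varepsilon_i}$. Fix $\gamma>0$ and choose $\beta_i>0$ with $\sum_i\beta_i\|b_i\|<\gamma$. Then

$$u_\lambda=\sum_i\lambda_i\beta_ib_i\in\mathcal P_0$$

depends continuously on $\lambda\in I^{\mathbb N}$, and $\|u_\lambda\|<\gamma$.

*Step 1: confinement.* Let $H_n$ consist of all $((t,\lambda),g)\in(T\times I^{\mathbb N})\times\mathcal P_0$ such that

$$\Omega_{f_t+g+u_\lambda}(\delta)\subset F^{1/n}\quad\text{for some }\delta>0\text{ and some finite }F\subset X_0.\tag{3.3}$$

We check condition (M) of Lemma 2.1 for the Menger space $T\times I^{\mathbb N}$. Let $B\subset\mathcal P_0$ be open, $g\in B$ and $\varepsilon=1/n$. By Definition 3.2 there is $\eta>0$ such that $g-\eta h_{F,\varepsilon}\in B$ for every finite $F\subset X_0$. For $x\in X_0$ put

$$V_x=\{(t,\lambda):\ v(t,g+u_\lambda-\eta h_{\{x\},r(\varepsilon)})<v(t,g+u_\lambda)-\eta/2\}.$$

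These sets are open by (B). They cover $T\times I^{\mathbb N}$ by (C), because at each point of $\overline{X_0}$ one of the functions $h_{\{x\},r(\varepsilon)}$ equals $1$.

Let $F\subset X_0$ be finite, $(t,\lambda)\in\bigcup_{x\in F}V_x$, and $\|g'-(g-\eta h_{F,\varepsilon})\|<\eta/8$. Since $h_{\{x\},r(\varepsilon)}\le h_{F,\varepsilon}$ for $x\in F$,

$$v(t,g'+u_\lambda)<v(t,g+u_\lambda)-3\eta/8.$$

Off $F^\varepsilon$, on the other hand, $f_t+g'+u_\lambda>v(t,g+u_\lambda)-\eta/8$. Thus $\Omega_{f_t+g'+u_\lambda}(\eta/4)\subset F^\varepsilon$, which proves (M).

Consequently, for a dense set of $g\in\mathcal P_0$, (3.3) holds for all $t$, $\lambda$ and $n$. Fix such a $g$.

*Step 2: breaking ties.* Consider the closed sets

$$E_i=\{(t,\lambda):\ v(t,g+u_\lambda+sb_i)\le v(t,g+u_\lambda)+\min\{s,0\}\text{ for all }s\in\mathbb R\}.$$

Suppose that $(t,\lambda),(t,\lambda')\in E_i$ differ only in the $i$-th coordinate, with $s=\beta_i(\lambda_i'-\lambda_i)>0$. Then

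$$v(t,g+u_{\lambda'})\le v(t,g+u_\lambda)\le v(t,g+u_{\lambda'})-s,$$

which is impossible. So Lemma 2.2 gives $\lambda$ such that $(t,\lambda)\notin E_i$ for all $t$ and $i$.

Fix $t$ and a rational $\varepsilon>0$, and write $f=f_t+g+u_\lambda$. Apply (3.3) with $1/n\le r(\varepsilon)$. Since $F$ is finite, there is $x\in F$ such that $\{x\}^{r(\varepsilon)}$ meets $\Omega_f(\delta)$ for every $\delta>0$. Let $(x_i,\varepsilon_i)=(x,\varepsilon)$. Then $b_i=1$ along a minimizing sequence of $f$, so $\inf(f+sb_i)\le\inf f+s$ for all $s$.

If every $\Omega_f(\delta)$ also had a point outside $\{x\}^\varepsilon$, then $b_i=0$ along another minimizing sequence. This would give $\inf(f+sb_i)\le\inf f$ for all $s$, and so $(t,\lambda)\in E_i$. Hence some $\Omega_f(\delta)$ has diameter at most $2\varepsilon$.

It follows that $g+u_\lambda\in W$. Since $\gamma$ was arbitrary, the theorem is proved. ∎

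## 4. Proof of Theorem 1.1

### Sufficiency

(a) For a single function, the perturbations giving a strong minimum form a dense $G_\delta$ set [16, Theorem 3.2]. Intersect countably many such sets.

(b) Let $B\subset\mathcal P$ be open, $g\in B$ and $n\in\mathbb N$. Choose $\varepsilon<1/n$ with $B(g,2\varepsilon)\subset B$. The open sets $V(x,g,\delta(\varepsilon))$, $x\in X$, cover $T$. By Lemma 3.4 they are $(n,B)$-admissible for $H_n=G_n$, so Lemma 2.1(R) applies.

(c) Let $T$ be Rothberger and Hurewicz, and suppose first that $\mathcal P$ is separable. By (b) there is a sequence $g_n\in W$ all of whose tails are dense. Consider the open sets $V\subset T$ such that $V\times B\subset G_n$ for some open neighbourhood $B$ of $g_n$. They cover $T$, because $G_n$ is open, and they are closed under finite unions. The Hurewicz property gives such pairs $V_n,B_n$ with each $t$ in $V_n$ for all large $n$. Then $\bigcap_m\bigcup_{n\ge m}B_n$ is a dense $G_\delta$ subset of $W$.

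Now let $\mathcal P$ be arbitrary and the family norm continuous. Put

$$\varepsilon_1=1/2,\qquad\delta_n=\delta(\varepsilon_n),\qquad\varepsilon_{n+1}=\min\{\varepsilon_n/2,\delta_n/16\}.$$

Let $\mathcal U_n$ be the cover by all non-empty open $U$ such that $f_s\le f_t+\delta_n/4$ for all $s,t\in U$. For every $g$, each $U\in\mathcal U_n$ lies in some $V(x,g,\delta_n)$: fix $s\in U$ and choose $x$ with $s\in V(x,g,\delta_n/2)$.

We use a known grouping argument (compare [11]). Applying the Rothberger property along infinitely many disjoint subsequences, choose $U_n\in\mathcal U_n$ covering each point infinitely often. Then apply the Hurewicz property to the covers $\{U_n:n\ge m\}$. This gives $k(m)\ge m$ such that each $t$ belongs to

$$V_m=U_m\cup\dots\cup U_{k(m)}$$

for all large $m$. Let $O_m$ be the interior of $\{g:V_m\times\{g\}\subset G_m\}$.

Starting from any $g$, Lemma 3.4 successively provides $u_m,\dots,u_{k(m)}$ with $\|u_n\|\le\varepsilon_n$ and

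$$U_n\times B(g+u_m+\dots+u_n,\ \delta_n/4)\subset G_n\subset G_m.$$

Since $\sum_{j>n}\varepsilon_j\le\delta_n/8$, the point $g+u_m+\dots+u_{k(m)}$ lies in all these balls, and hence in $O_m$. Its distance from $g$ is at most $2\varepsilon_m$. Therefore $\bigcap_l\bigcup_{m\ge l}O_m$ is a dense $G_\delta$ subset of $W$.

### Necessity in (b) and (c)

Let $(\mathcal U_n)$ be open covers of $T$. In the spirit of [5], we encode them in a pseudometric. Take locally finite partitions of unity $(p_{n,U})_{U\in\mathcal U_n}$ with $p_{n,U}=0$ off $U$, and put

$$\psi_{n,U}=\frac{p_{n,U}}{\max_{U'}p_{n,U'}},\qquad\rho(s,t)=\sup_{n,U}\frac{|\psi_{n,U}(s)-\psi_{n,U}(t)|}{n}.$$

Then $\rho$ is a continuous pseudometric, and each open $\rho$-ball of radius $1/n$ lies in a member of $\mathcal U_n$.

Let $D\subset T$ be dense, and countable if $T$ is separable. Give $X=D\times\mathbb N$ the discrete metric and set

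$$\mathcal P=\ell_1(X),\qquad f_t(q,j)=\rho(t,q).$$

Condition (ii) of Definition 3.1 holds with $u=-\varepsilon\mathbf 1_{\{x\}}$ and $\delta=\varepsilon/4$. The family is norm continuous, and $\mathcal P$ is separable if $T$ is.

The closed set $Z_t=\{g:|g|\le f_t\}$ contains $0$ and misses $W$. Indeed, for $g\in Z_t$ we have $0\le f_t+g\le2f_t$, and $f_t\to0$ along a sequence of distinct points.

Suppose that $W$ is dense, and take $g\in W$ with $\|g\|\le1$. List its support as $(q_n,j_n)$ in order of non-increasing $|g|$, so that $|g(q_n,j_n)|\le1/n$. For each $t$, the relation $g\notin Z_t$ gives an $n$ with $\rho(t,q_n)<1/n$. This provides the Rothberger selection.

Suppose now that $T$ is separable and $W\supset\bigcap_mO_m$, where the $O_m$ are open, dense and decreasing. It remains to find a Hurewicz selection. Let $g_1,g_2,\dots$ list the finitely supported rational-valued functions on $X$. For $l\le m$ choose a finitely supported $g_{l,m}\in O_m$ with $\|g_{l,m}-g_l\|<1/m$. Let $F_m$ be the union of the supports of $g_{1,m},\dots,g_{m,m}$. The set

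$$V_m=\{t:\ f_t(x)<1/m\text{ for some }x\in F_m\}$$

is covered by finitely many members of $\mathcal U_m$.

Assume that some $t$ lies outside $V_m$ for infinitely many $m$. The functions $g_l$ satisfying $|g_l|<f_t$ on their support are dense in $Z_t$. For such an $l$ and all large $m$ with $t\notin V_m$, we have $g_{l,m}\in Z_t$. On the support of $g_l$ this follows from $g_{l,m}\to g_l$, and at the other points of $F_m$ from $|g_{l,m}|<1/m\le f_t$.

Thus every $O_m\cap Z_t$ is dense in $Z_t$. Baire's theorem gives $Z_t\cap W\neq\emptyset$, a contradiction. So each $t$ lies in $V_m$ for all large $m$.

### Necessity in (a)

Suppose that $W$ is always residual. By (b), $T$ is Rothberger, hence separable. We regard it as a subset of the Hilbert cube $K$, realized as a compact convex subset of $\ell_2$. In view of (c), the construction has to use both a non-separable $\mathcal P$ and the shift in $x$ that (1.2) allows.

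Let $\Lambda=C(K,[0,1])$, and let $\Gamma$ be the set of all functions $m$ from non-empty finite subsets of $\Lambda$ to $[0,1]$. Put $X=\Gamma\times K$, with the sum of the discrete metric on $\Gamma$ and the norm metric on $K$. Define

$$\omega_m(r)=\max\{|\varphi(z)-\varphi(z')|:\ \varphi\in\operatorname{dom}m,\ z,z'\in K,\ \|z-z'\|\le r\},$$

$$f_t(m,z)=\omega_m(\|z-t\|).$$

Since $K$ is compact and convex, $\omega_m$ is continuous and non-decreasing. Hence $f_t$ is continuous and (1.1) holds. If $\|s-t\|\le\varepsilon$, moving $z$ towards $t$ by $\min\{\varepsilon,\|z-t\|\}$ gives $z'\in K$ with $\|z'-t\|\le\|z-s\|$. So $f_s\ge(f_t)_\varepsilon$, and the family is continuous.

For $\varphi\in\Lambda$ let

$$w_\varphi(m,z)=\begin{cases}|\varphi(z)-m(\varphi)|,&\varphi\in\operatorname{dom}m,\\ 1,&\text{otherwise.}\end{cases}$$

On $Y=\ell_1(\Lambda)\oplus_1\ell_1(\Gamma;C(K))$ define

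$$\Phi(\alpha,a)(m,z)=\sum_\varphi\alpha_\varphi w_\varphi(m,z)+a_m(z).$$

This is a linear contraction into the bounded uniformly continuous functions on $X$. Let $\mathcal P=\Phi(Y)$ with the quotient norm. It is a perturbation space: condition (ii) holds at $(m,z_0)$ with $\delta=\varepsilon/4$, by taking $a_m(z)=-(\varepsilon-2\|z-z_0\|)^+$ and all other coordinates zero. The map $\Phi:Y\to\mathcal P$ is continuous and open, so $\Phi^{-1}(W)\supset\bigcap_nO_n$ for some open dense sets $O_n\subset Y$.

For $t\in K$ put $S_m(\alpha,t)=\sum_\varphi\alpha_\varphi^+w_\varphi(m,t)$ and

$$Z_t=\{(\alpha,a)\in Y:\ \|\alpha\|\le1,\ \ \|a_m\|_\infty\le S_m(\alpha,t)\text{ for all }m\in\Gamma\}.$$

This set is closed and contains $0$. For open $B\subset Y$ let $R(B)=\{t\in K:Z_t\cap B\ne\emptyset\}$.

*Claim 1. If $t\in T$, then $Z_t$ misses $\Phi^{-1}(W)$.*

Let $(\alpha,a)\in Z_t$, $g=\Phi(\alpha,a)$ and $L=\sum_\varphi\min\{\alpha_\varphi,0\}$. We have $w_\varphi\le1$, $w_\varphi(m,z)\ge w_\varphi(m,t)-f_t(m,z)$ and $\|\alpha\|\le1$. Therefore

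$$(f_t+g)(m,z)\ge L+S_m(\alpha,t)-\|a_m\|_\infty\ge L.$$

Choose distinct $\varphi_1,\varphi_2,\dots$ with $\alpha_{\varphi_i}\ge0$, including all $\varphi$ with $\alpha_\varphi>0$. Let $m_k$ have domain $\{\varphi_1,\dots,\varphi_k\}$ and values $m_k(\varphi_i)=\varphi_i(t)$. Then

$$(f_t+g)(m_k,t)=L+\sum_{i>k}\alpha_{\varphi_i}+a_{m_k}(t)\to L.$$

So $(m_k,t)$ is a divergent minimizing sequence, and $g\notin W$.

*Claim 2. If $t\in R(B)$, there is a finitely supported $(\alpha,a)\in B$ such that*

$$\|\alpha\|<1,\qquad\|a_m\|_\infty<S_m(\alpha,t)\quad\text{whenever }a_m\ne0.\tag{4.1}$$

*In particular, $R(B)$ is open.*

Take $(\alpha,a)\in Z_t\cap B$ and replace it by $(\theta\alpha,\theta^2a)$, with $\theta<1$ close to $1$. Then restrict first $a$, and afterwards $\alpha$, to sufficiently large finite sets. This gives (4.1). These finitely many strict inequalities persist for $s$ near $t$, so $(\alpha,a)\in Z_s$ for such $s$.

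*Claim 3. If $B$ is open and $O$ is open and dense, then $R(B)\setminus R(B\cap O)$ is countable.*

Otherwise this Borel set contains a Cantor set $C$. Take $t\in C$ and $(\alpha,a)\in B$ as in Claim 2. After replacing $C$ by a small relatively clopen neighbourhood of $t$, there is $\eta>0$ such that

$$\|a_m\|_\infty+\eta\le S_m(\alpha,s)\quad\text{for }s\in C\text{ and }a_m\ne0.\tag{4.2}$$

Infinitely many $\varphi\in\Lambda$ map $C$ onto $[0,1]$. Fix one with $\alpha_\varphi=0$, and let $e_\varphi$ be the corresponding unit vector of $\ell_1(\Lambda)$. Choose $\theta\in(0,\eta)$ such that $\|\alpha\|+2\theta<1$ and the $2\theta$-ball about $(\alpha,a)$ lies in $B$. Pick $(\alpha',a')\in O$ at distance less than $\theta/4$ from $(\alpha+\theta e_\varphi,a)$. Then

$$(\alpha',a')\in B,\qquad\|\alpha'\|<1,\qquad\alpha'_\varphi>3\theta/4,\qquad\sum_{m:\,a_m=0}\|a'_m\|_\infty<\theta/4.$$

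If $a_m\ne0$, then (4.2) gives $\|a_m'\|_\infty\le S_m(\alpha',s)$ for all $s\in C$.

For those $m$ with $a_m=0$, $a'_m\neq0$ and $\varphi\in\operatorname{dom}m$, consider the intervals with centre $m(\varphi)$ and radius $\|a'_m\|_\infty/\alpha'_\varphi$. Their total length is less than $2/3$, so there is $s\in C$ with $\varphi(s)$ outside all of them. For this $s$ and every $m$ with $a_m=0$,

$$\|a'_m\|_\infty\le\alpha'_\varphi w_\varphi(m,s)\le S_m(\alpha',s).$$

When $\varphi\notin\operatorname{dom}m$, the first inequality holds because $w_\varphi(m,s)=1$. Thus $(\alpha',a')\in Z_s$ and $s\in R(B\cap O)$, contrary to the choice of $C$. This proves Claim 3.

We finish with an argument modelled on the classical one for the point-open game [7]. Define countable collections $\mathcal B_n$ of open subsets of $Y$, starting with $\mathcal B_0=\{Y\}$. For $B\in\mathcal B_{n-1}$, consider the open sets $B'$ of diameter less than $1/n$ with $\overline{B'}\subset B\cap O_n$. The open sets $R(B')$ cover $R(B\cap O_n)$. Select countably many $B'$ for which they still do, and put these in $\mathcal B_n$. By Claim 3, the set

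$$N=\bigcup_n\ \bigcup_{B\in\mathcal B_{n-1}}R(B)\setminus R(B\cap O_n)$$

is countable.

Suppose that $t\in T\setminus N$. Since $t\in R(Y)$, we obtain successively $B_n\in\mathcal B_n$ with $\overline{B_n}\subset B_{n-1}\cap O_n$ and $Z_t\cap B_n\ne\emptyset$. Their common point belongs to the closed set $Z_t$ and to $\bigcap_nO_n$, contradicting Claim 1. Hence $T\subset N$, and $T$ is countable. ∎

## 5. Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* Assume (1.3), take a continuous family and fix $g_0\in\mathcal P$. We construct increasing sequences of countable sets $S_k\subset\mathcal P$ and $X_k\subset X$, starting with $S_1=\{g_0\}$.

Since $T$ is Lindelöf, we can choose $X_k$ so that, for all $g\in S_k$ and $n\in\mathbb N$, the open sets $V(x,g,1/n)$ with $x\in X_k$ cover $T$. Let $S_{k+1}$ be the rational span of $S_k$ and the functions $h_{F,\varepsilon}$ with $F\subset X_k$ finite and $\varepsilon$ rational.

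Put $X_0=\bigcup_kX_k$ and $\mathcal P_0=\overline{\bigcup_kS_k}$. Condition (A) of Theorem 3.5 is clear, and (B) follows from Lemma 3.3. Condition (C) holds for $g\in\bigcup_kS_k$. It extends to $\mathcal P_0$ because both sides are $1$-Lipschitz in $g$. Hence $g_0\in\overline W$. Non-compactness of $X$ was not used.

For the converse, take a sequence $(x_n)$ in $X$ with $\inf_{n\ne k}d(x_n,x_k)>0$. If (1.3) fails, we construct a norm continuous family for which $W$ contains no $g$ with $\|g\|\le1/2$.

Suppose that $\varphi:T\to[0,1]$ is continuous and onto. Let $f_t(x_1)=0$, $f_t(x_2)=2\varphi(t)-1$, and $f_t=+\infty$ elsewhere. If $\|g\|\le1/2$, there is $t$ with $2\varphi(t)-1=g(x_1)-g(x_2)$, and then $f_t+g$ has two minimizers.

Suppose next that $T$ is not Menger. Then there are open covers $\{U_{k,j}:j\in\mathbb N\}$, $k\in\mathbb N$, such that

$$\bigcup_k\bigcup_{j\le n_k}U_{k,j}\ne T\quad\text{for every sequence }(n_k).\tag{5.1}$$

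Take locally finite partitions of unity $(p_{k,j})_j$ with $p_{k,j}=0$ off $U_{k,j}$. Set

$$f_t(x_n)=\sum_{k\ge1}2^{-k}\sum_{j>n}p_{k,j}(t),$$

and $f_t=+\infty$ elsewhere. This family is norm continuous, and $f_t(x_n)\to0$ for each $t$.

Let $\|g\|\le1/2$ and $L=\liminf_ng(x_n)$. The numbers $e_n=(L-g(x_n))^+$ lie in $[0,1]$ and tend to $0$. Choose $n_k$ with $e_n\le2^{-k}$ for $n>n_k$, and take $t$ outside the union in (5.1).

If $e_n>0$, choose $k\ge1$ with $2^{-k}<e_n\le2^{1-k}$. For every $l\ge k$ we then have $n\le n_l$, and so $\sum_{j>n}p_{l,j}(t)=1$. It follows that $f_t(x_n)\ge2^{1-k}\ge e_n$.

Thus $f_t+g\ge L$ on $X$, while $f_t+g\to L$ along a subsequence of $(x_n)$. This subsequence diverges, so $g\notin W$. ∎

*Proof of Corollary 1.3.* (a) Bartoszyński and Tsaban [1] constructed in ZFC a Menger set $T\subset\mathbb R$ of cardinality $\mathfrak d$ with a countable subset $Q$ such that $|T\setminus U|<\mathfrak d$ for every open $U\supset Q$; see [18, Lemma 1.10 and Theorem 1.11].

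Let $\varphi:T\to[0,1]$ be continuous, and take a Cantor set $C\subset[0,1]\setminus\varphi(Q)$. The set $\varphi^{-1}(C)$ is closed in $T$ and misses $Q$, so its cardinality is less than $\mathfrak d\le|C|$. Hence $\varphi$ is not onto, and Theorem 1.2 applies.

(b) Let $X$ be separable, let the index set satisfy $|T|<\mathfrak d$, and fix $g_0\in\mathcal P$. Take a countable dense $X_0\subset X$ and a separable closed subspace $\mathcal P_0\ni g_0$ satisfying (A). Condition (C) is then trivial.

Let $(g_k)_{k\ge1}$ be dense in $\mathcal P_0$ and let $\iota:T\to\mathbb R$ be injective. Give $T$ the separable metrizable topology induced by

$$t\mapsto(\iota(t),v(t,g_1),v(t,g_2),\dots)\in\mathbb R^{\mathbb N}.$$

Then (B) holds, since $v$ is $1$-Lipschitz in $g$. Condition (1.3) holds because $|T|<\mathfrak d\le2^{\aleph_0}$. Theorem 3.5 gives $g_0\in\overline W$.

Finally, a cofinal subset of $\mathbb N^{\mathbb N}$ of cardinality $\mathfrak d$ is not Menger. If $X$ is not compact, Theorem 1.2 provides a family over this set for which $W$ is not dense. ∎
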